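# Robust Event-Based Control at Arbitrarily Low Update Rates: Event Triggering versus Time Triggering under Frequency-Domain Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a zero-order-held input must be updated to stabilize, with one finite $\mathcal L_2$ gain, every plant in an $H_\infty$ ball of linear time-invariant perturbations. The perturbations act on left coprime factors, with a strictly proper weight on the denominator. Each plant in the ball is assumed stabilizable. The controller reads the output continuously and may be nonlinear with infinite memory. We show that event triggering achieves this goal at an arbitrarily small average update rate, with a positive minimum inter-event time. In contrast, the infimal rate of schedules fixed in advance lies between $|E|/(2\pi m)$ and $|E|/(2\pi)$, where $m$ is the number of inputs and $E$ is the set of frequencies at which the uncertainty can place a pole on the imaginary axis. For single-input plants it is therefore exactly the Landau rate of $E$. The key tool is a triggering mechanism that makes the input sparse while keeping the spectrum of the resulting error spread out.

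## 1 Introduction

A digital controller changes the plant input only at discrete instants, and every change consumes bandwidth, energy or actuator life. Time-triggered control fixes these instants beforehand. Event-triggered control selects them from the measurements, in the hope that fewer will be needed [2], [3]. Static and dynamic triggering rules with guaranteed stability and $\mathcal L_p$ performance are now well developed [4], [5].

Whether this hope is justified in the worst case is a delicate question. Mirkin [6] shows that uniform sampling is an optimal sampling pattern for an $H_\infty$ problem. Antunes and Hespanha [7] show, under mild assumptions, that an event-triggered scheduler cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. The two mechanisms are compared over delayed digital channels in [8]. All these works concern a known plant.

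Zhang and Li [1] brought frequency-domain uncertainties into event-triggered output feedback. They regard the sampling error as the output of a finite-gain operator and reduce the design to $H_\infty$ synthesis by the small gain theorem. This gives robust stability and excludes Zeno behavior, but it does not count the events. Two basic questions remain. How many events per unit time does robustness against a given ball of perturbations cost? Is the cost lower for event triggering than for time triggering?

This paper addresses both questions, counting the updates of the held input. We consider $H_\infty$ balls of time-invariant perturbations of left coprime factors, with a strictly proper weight on the denominator, in which every plant is stabilizable. Let $\rho_{\rm et}$ and $\rho_{\rm tt}$ be the infimal average update rates at which an event-triggered, respectively time-triggered, controller gives the whole ball one finite $\mathcal L_2$ gain. Theorems 1 and 2 show that

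$$
\rho_{\rm et}=0,\qquad \frac{|E|}{2\pi m}\le \rho_{\rm tt}\le\frac{|E|}{2\pi}.
$$

Here $m$ is the number of inputs, and $E$ is the set of $\omega$ for which some plant in the ball has a pole at $j\omega$. Thus fixed schedules obey a sampling theorem, with the Landau rate [9] of $E$ as the exact threshold when $m=1$, while event triggering has no threshold at all. The zero rate is in general beyond the reach of small-gain certificates. Proposition 1 gives an example in which it fails once nonlinear time-varying perturbations of the same norm are admitted.

The main difficulty is that the ball contains plants of every order and, when $|E|>0$, with arbitrarily many unstable poles. Switching control for compact families of fixed order [10], [11] therefore does not apply. Moreover, no finite record identifies the plant in the $H_\infty$ norm, since a large error can hide in a narrow band. Our triggering mechanism prevents the sampling error from concentrating in any narrow band. Consequently only a weighted $H_2$ norm of the model error matters, and in that norm the controller can be wrong only boundedly often.

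Several ingredients come from earlier work. Lemma 7 adapts the barrier and determinant arguments of spectral sparsification [12], [13]. Sparsification was applied to actuator scheduling for known plants in [14], and our selection rule resembles variance-based triggering [15]. We also use normalized gradient adaptation [16], model falsification [17], [18], bunched sampling patterns [19], and the derandomization of online algorithms [20]. Arithmetic progressions appear as an obstruction to universal sampling in [21].

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 constructs local robust controllers on a periodic schedule. Section 5 develops the triggering mechanism. Sections 6 and 7 treat the event-triggered and the time-triggered rate. Section 8 gives examples and Section 9 concludes.

## 2 Mathematical Preliminaries

### 2.1 Signals and Lifting

We write $\|f\|$ for the $\mathcal L_2$ or $\ell_2$ norm, and $\|f\|_T$ for the norm over times up to $T$. The Lebesgue measure of a set $E$ is $|E|$. A transfer function is *real* if its impulse response is real. The letter $c$ denotes positive constants that may change from line to line but never depend on the perturbation, the disturbance or the time.

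For a period $H>0$, lifting identifies a signal $f$ with the sequence $f_k=f(kH+\cdot)\in\mathcal L_2[0,H)$, see [22]. A function $M\in H_\infty$ becomes an operator-valued function $\tilde M(\lambda)$, analytic and bounded by $\|M\|_\infty$ in the unit disc. The variable $\lambda$ is the delay by one period. Put $\Omega=2\pi/H$, $\lambda=e^{-sH}$ and $s_l=s+jl\Omega$. Then $\tilde M(\lambda)$ acts diagonally in the *harmonic coordinates* $y(t)=\sum_{l\in\mathbb Z}y_le^{s_lt}$, sending $y_l$ to $M(s_l)y_l$. For bounded $\operatorname{Re}s$, the $\ell_2$ norm of these coordinates is uniformly equivalent to the norm of $y$.

### 2.2 Classical Results

**Lemma 1.**

(a) [23] Let $\delta$ be a complex matrix of rank one and let $\omega\in\mathbb R$, with $\delta$ real if $\omega=0$. Then some $\Delta\in\mathcal{RH}_\infty$ has $\Delta(j\omega)=\delta$ and $\|\Delta\|_\infty=\|\delta\|$.

(b) (Nevanlinna–Pick interpolation [24]) If $\Delta\in H_\infty$ is real and $\operatorname{Re}s_0>0$, then some $\Delta'\in\mathcal{RH}_\infty$ has $\Delta'(s_0)=\Delta(s_0)$ and $\|\Delta'\|_\infty\le\|\Delta\|_\infty$.

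(c) (Analytic Fredholm theorem [25]) Let $\mathcal A(\lambda)-I$ be analytic and compact-valued in the unit disc, with $\mathcal A(0)$ invertible. Then $\mathcal A^{-1}$ is meromorphic and its principal parts have finite rank.

(d) (Burkholder [26]) Martingale differences $z_l$ satisfy $\mathbb E|\sum z_l|^4\le C\,\mathbb E(\sum|z_l|^2)^2$ with an absolute constant $C$.

(e) (Szemerédi [27]) A set of positive integers with positive upper density contains arbitrarily long arithmetic progressions.

## 3 Problem Formulation

### 3.1 Feedback Loop Structure

The plant has output $y\in\mathbb R^p$, held input $\hat u\in\mathbb R^m$ and disturbance $d$. With $v=(y,\hat u)$, it is described on $t\ge0$ by

$$
R_\Delta v=d,\qquad R_\Delta=[M_\Delta,\,-N_\Delta]=R_0+W_1\Delta W_2. \tag{1}
$$

Here $R_0=[M_0,-N_0]$, $W_1$ and $W_2=[W_y,-W_u]$ belong to $\mathcal{RH}_\infty$. The perturbation ranges over $\mathfrak B=\{\Delta\in\mathcal{RH}_\infty:\|\Delta\|_\infty\le\eta\}$, where $\eta>0$. The transfer function is $P_\Delta=M_\Delta^{-1}N_\Delta$. Input disturbances, measurement noise and initial conditions all enter through $d$.

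**Assumption 1.** $M_0(\infty)=I$, and $W_1$ or $W_y$ is strictly proper.

**Assumption 2.** $R_\Delta(s)$ has full row rank for all $\Delta\in\mathfrak B$ and $\operatorname{Re}s\ge0$.

Both assumptions hold throughout. The second says that each plant is stabilizable on its own. It is necessary: otherwise some $R_\Delta$ does not map onto $\mathcal L_2[0,\infty)$, and no controller can keep $v$ in $\mathcal L_2$ for every $d\in\mathcal L_2$.

Let $\mathfrak D$ be the set of constant complex matrices $\delta$ with $\|\delta\|\le\eta$. We write $R(s,\delta)=[M(s,\delta),-N(s,\delta)]$ for the matrix in (1) with $\delta$ in place of $\Delta(s)$. By Assumption 1 there is $\kappa\ge1$ with

$$
\|R(s,\delta)\|\le\kappa,\qquad \|M(s,\delta)-I\|\le\frac{\kappa}{|s+1|}\qquad(\operatorname{Re}s\ge0,\ \delta\in\mathfrak D). \tag{2}
$$

Put $G=W_yM_0^{-1}W_1$. The *critical band* is the compact symmetric set

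$$
\begin{aligned}
E&=\{\omega\in\mathbb R:\det M(j\omega,\delta)=0\text{ for some }\delta\in\mathfrak D\}\\
&=\{\omega\in\mathbb R:\det M_0(j\omega)=0\ \text{ or }\ \eta\|G(j\omega)\|\ge1\}.
\end{aligned}
$$

Let $\Sigma$ consist of $jE$ and all zeros of the functions $\det M_\Delta$, $\Delta\in\mathfrak B$, in the open right half-plane. By (2), $\Sigma\subset\{|s|\le\kappa\}$.

It is convenient to enlarge the family to the set $\mathcal R$ of all $R_\Delta$ with real, possibly irrational, $\Delta\in H_\infty$ of norm at most $\eta$. This set is convex, and it is compact for locally uniform convergence. By Lemma 1(b), in the open right half-plane every $R=[M,-N]\in\mathcal R$ has full row rank and the zeros of $\det M$ lie in $\Sigma$.

**Lemma 2.** For $R\in\mathcal R$, the equation $Rv=d$ determines $y$ causally from $\hat u$ and $d$. For every $L>0$ there is $c_L$ such that

$$
\|y\|_{t+L}\le c_L\big(\|y\|_t+\|\hat u\|_{t+L}+\|d\|_{t+L}\big)\qquad(t\ge0,\ R\in\mathcal R).
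$$

**Proof.** By (2), $\|M(s)^{-1}\|\le2$ for $\operatorname{Re}s\ge2\kappa$. So $M$ has a causal inverse, of norm at most $2e^{2\kappa L}$ on intervals of length $L$. Apply it to $M(y1_{[t,\infty)})=N\hat u+d-M(y1_{[0,t)})$. ∎

### 3.2 Triggering Mechanisms

A *controller* is a map $y\mapsto\hat u$ such that $\hat u$ is piecewise constant and its restriction to $[0,t]$ depends only on $y$ on $[0,t)$. An *event* is a jump of $\hat u$, and $\mathsf N(T)$ is the number of events in $[0,T]$. The controller sits on the sensor side and reads $y$ continuously. Of the two samplers in [1], we thus keep the one in front of the plant.

A controller *has rate $\rho$* if there is a constant $\mathsf N_0$ such that

$$
\mathsf N(T)\le\rho T+\mathsf N_0\qquad\text{for all }T\text{ and all }y.
$$

It is *time-triggered* if its events always lie in one locally finite set $\mathcal T$ that does not depend on $y$. The *density* of this schedule is $\liminf_{T\to\infty}\#(\mathcal T\cap[0,T])/T$.

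The controllers we construct act only at multiples of a clock period $h$. We call $h$ *admissible* if no two distinct points of $\Sigma\cup\{0\}$ differ by a multiple of $2\pi j/h$. Every $h<\pi/\kappa$ is admissible. The intervals $[kh,(k+1)h)$ are called *cells*. For such controllers the closed loop has a unique solution, constructed cell by cell from Lemma 2.

### 3.3 Robust Control Objective

A controller is *uniformly stabilizing* if there is $\gamma<\infty$ with the following property. For every $\Delta\in\mathfrak B$ and every locally square-integrable $d$, the closed loop has a solution, and every solution satisfies

$$
\|v\|_T\le\gamma\|d\|_T\qquad\text{for all }T. \tag{3}
$$

For $d\in\mathcal L_2$, this implies that the state of a detectable realization of the plant tends to zero.

We define $\rho_{\rm et}$ as the infimum of the rates of uniformly stabilizing controllers. We define $\rho_{\rm tt}$ as the infimum of the densities of schedules that support a uniformly stabilizing time-triggered controller. In both cases $\gamma$ may depend on the controller.

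## 4 Local Robust Controllers on a Periodic Schedule

This section covers $\mathcal R$ by finitely many convex pieces and gives each piece a controller that runs at a density close to $|E|/2\pi$. A linear inner loop first keeps all unstable poles away from the stability boundary. An adaptive outer loop then handles the finitely many that remain.

### 4.1 The Inner Loop

**Lemma 3.** Let $U\supset E$ be a symmetric finite union of bounded open intervals. There is a continuous matrix function $K$, vanishing outside $U$ and satisfying $K(-\omega)=\overline{K(\omega)}$, such that for all $\omega\in\mathbb R$ and $\delta\in\mathfrak D$ the equations

$$
R(j\omega,\delta)(y,u)=0,\qquad u=K(\omega)(y,u)
$$

have only the zero solution.

**Proof.** Call a matrix $X$ *good at $\omega$* if $R_0X=I$ and $\eta\|W_2XW_1\|<1$ at $j\omega$. In that case $R(j\omega,\delta)X=I+W_1\delta W_2X$ is invertible for all $\delta\in\mathfrak D$. For $\omega\notin E$, the matrix $X=\left[\begin{smallmatrix}M_0^{-1}\\0\end{smallmatrix}\right]$ is good.

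A good matrix exists at every $\omega$. Indeed, by adding vectors of $\ker R_0$ to the columns of a right inverse of $R_0$, we obtain a right inverse $X$ such that the range of $W_2X$ is orthogonal to $W_2\ker R_0$. Suppose $X$ is not good. Then some unit vector $\zeta\perp W_2\ker R_0$ has $|\zeta^*W_2XW_1|\ge1/\eta$. Put $a^*=\zeta^*W_2X$. Since $XR_0-I$ maps into $\ker R_0$, we have $a^*R_0=\zeta^*W_2$. Hence

$$
\delta=-W_1^*a\zeta^*/|W_1^*a|^2\in\mathfrak D
$$

gives $a^*R(j\omega,\delta)=0$. All these choices can be made real when $\omega=0$. By Lemma 1(a), this contradicts Assumption 2.

The good matrices at $\omega$ form a convex set. If $X$ is good at one frequency, then $X(R_0(j\omega)X)^{-1}$ is good at nearby $\omega$. A partition of unity therefore gives a continuous good $X(\omega)$, real at $0$ and equal to $\left[\begin{smallmatrix}M_0^{-1}\\0\end{smallmatrix}\right]$ outside $U$.

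For $\omega\ge0$, choose a continuous $m\times(p+m)$ matrix $X_\perp(\omega)$ whose kernel is the range of $X(\omega)$. The invertible complex matrices are path connected, so we may normalize $X_\perp$ to be real at $0$ and equal to $[0,I]$ outside $U$. Set $K=[0,I]-X_\perp$ and extend it by conjugation. ∎

Now fix an admissible $h$ and a multiple $H$ of $h$. In each period, let the input take free values $w_0,\dots,w_{n-1}\in\mathbb R^m$ on the first $n$ cells and vanish afterwards. This *burst schedule* has density at most $(n+1)/H$. Let $\mathcal H$ map $w\in\mathbb R^{mn}$ to this input, and let $x=(y,w)$ be the lifted signal.

Given a polynomial $Y(\lambda)$ whose coefficients map $x$ to $\mathbb R^{mn}$, define a new input $r=Yx$. Then

$$
\mathcal A_Rx=\begin{bmatrix}d\\ r\end{bmatrix},\qquad 
\mathcal A_R(\lambda)=\begin{bmatrix}[\tilde M(\lambda),\,-\tilde N(\lambda)\mathcal H]\\ Y(\lambda)\end{bmatrix}. \tag{4}
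$$

**Lemma 4.** For every $\varepsilon>0$ there are $H$ and $n<H/h$ with $(n+1)/H\le|E|/2\pi+\varepsilon$, a real polynomial $Y$ with $Y(0)=[0,\beta I]$ for some $\beta\ne0$, and a radius $\varrho<1$, such that the following hold for $R\in\mathcal R$.

(a) $\mathcal A_R(\lambda)-I$ is compact and $\mathcal A_R(0)$ is invertible. The map $R\mapsto\mathcal A_R$ is norm continuous, uniformly on compact subsets of the disc.

(b) The first block row of $\mathcal A_R(\lambda)$ is onto for $0<|\lambda|<1$.

(c) $\|\mathcal A_R(\lambda)^{-1}\|\le c$ for $\varrho\le|\lambda|<1$.

**Proof.** Choose $U$ as in Lemma 3 with $|U|\le|E|+\pi\varepsilon$. Since $h$ is admissible and $E$ is compact, we can take $U$ so small that $\omega\mapsto e^{j\omega h}$ is injective on $\bar U$ and $\bar U$ contains no nonzero multiple of $2\pi/h$. In particular, $|U|<2\pi/h$.

By compactness of $\mathfrak D$, there is $\sigma>0$ such that all zeros of $\det M$ with $0<\operatorname{Re}s\le\sigma$ have $\operatorname{Im}s\in U$. The number of zeros with $\operatorname{Re}s\ge\sigma$ is bounded uniformly over $\mathcal R$, by Hurwitz's theorem and compactness. Hence there is $n_0\ge1$, independent of $H$, such that $n=\lceil|U|H/2\pi\rceil+n_0$ has two properties:

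- every set $\omega+\Omega\mathbb Z$ has at most $n$ points in $\bar U$;
- every set $s+j\Omega\mathbb Z$ with $\operatorname{Re}s>0$ contains at most $n$ zeros of $\det M$.

Fix $H$ so large that $n<H/h$ and $(n+1)/H\le|E|/2\pi+\varepsilon$.

In harmonic coordinates, the first block row maps $x$ to the sequence

$$
M(s_l)y_l-N(s_l)u_l,\qquad u_l=b(s_l)\sum_{i<n}w_ie^{-s_lih},\qquad b(s)=\frac{1-e^{-sh}}{sH}. \tag{5}
$$

Both $M(s_l)-I$ and $b(s_l)$ are $O(1/|l|)$, uniformly in $R$. This gives the compactness and continuity in (a) for $\lambda\ne0$. They extend to $\lambda=0$ by continuity and the maximum principle. The operator $\mathcal A_R(0)$ is block triangular, and it is invertible by Lemma 2.

For (b), note that the range is closed because $\tilde M-I$ is compact. If a sequence $(a_l)$ annihilates it, then

$$
a_l^*M(s_l)=0\ \text{ for all }l,\qquad \sum_lb(s_l)\,a_l^*N(s_l)\,e^{-s_lih}=0\ \text{ for }0\le i<n .
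$$

At most $n$ of the $a_l$ are nonzero. The corresponding $s_l$ lie in $\Sigma$, so the numbers $e^{-s_lh}$ are distinct. By Vandermonde's determinant, $a_l^*N(s_l)=0$. Since $R(s_l)$ has full row rank, $a_l=0$.

For (c), choose a continuous conjugate-symmetric $\ell:\bar U\to\mathbb C^n$ such that $\sum_i\ell_i(\omega)e^{-j\omega'ih}$ equals $1$ for $\omega'=\omega$ and $0$ for the other $\omega'\in(\omega+\Omega\mathbb Z)\cap\bar U$. Lagrange interpolation gives $\ell$ locally, and a partition of unity gives it globally. For $\lambda=e^{-j\omega_0H}$ and $\omega_l=\omega_0+l\Omega$, define

$$
Y_0(\lambda)x=w-\sum_{\omega_l\in U}\ell(\omega_l)\otimes\frac{K(\omega_l)(y_l,u_l)}{b(j\omega_l)} .
$$

This is a norm-continuous, conjugate-symmetric function on the unit circle.

Consider the operator whose second row is $Y_0$ and whose first row is (5), with $s_l=j\omega_l$ and arbitrary $\delta_l\in\mathfrak D$ in place of $\Delta(s_l)$. An element of its kernel satisfies $u_l=K(\omega_l)(y_l,u_l)$ for $\omega_l\in U$, so these harmonics vanish by Lemma 3. Then $w=0$, and the remaining $y_l$ vanish because $\omega_l\notin E$. The operator is injective and differs from $I$ by a compact operator, so it is invertible.

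It depends continuously in norm on $(\omega_0,(\delta_l))$ in the compact set $[0,\Omega]\times\mathfrak D^{\mathbb Z}$. Its inverse is therefore uniformly bounded. This property survives three successive changes:

1. replace $Y_0$ by a close real trigonometric polynomial $Y_1$;
2. replace $Y_1$ by $Y=\lambda^kY_1+[0,\beta I]$, with $k$ large and $\beta\neq0$ small;
3. move $s$ slightly into the right half-plane.

Taking $\delta_l=\Delta(s_l)$ proves (c). ∎

### 4.2 The Adaptive Outer Loop

**Lemma 5.** There are closed convex sets $\mathcal R_1,\dots,\mathcal R_I$ covering $\mathcal R$, controllers $\mathcal K_1,\dots,\mathcal K_I$ on the burst schedule of Lemma 4, and a constant $\gamma_0$ with the following property. In the loop of $\mathcal K_i$ with any $R\in\mathcal R_i$, the bound $\|d\|\le1$ implies $\|v\|\le\gamma_0$.

**Proof.** By compactness, it suffices to treat a closed convex neighborhood of a given $R_*\in\mathcal R$. Constants may depend on $R_*$, but not on the size of the neighborhood.

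*Step 1: a local model.* By Lemmas 1(c) and 4, $\mathcal A_{R_*}^{-1}$ has finitely many poles, all in $0<|\lambda|<\varrho$. Hence there is a real minimal triple $(F,B,C)$ with finite-dimensional state such that

$$
\mathcal A_{R_*}^{-1}-CVB\ \text{ is analytic in the disc},\qquad V(\lambda)=\lambda(I-\lambda F)^{-1}.
$$

All eigenvalues of $F$ have modulus greater than $1/\varrho$. Partition $B=[B_d,B_r]$ as in (4). Write $\mathcal A_R=\sum_k\mathcal A_{R,k}\lambda^k$ and set

$$
D_R=\sum_{k\ge0}F^{-k}B\mathcal A_{R,k},\qquad \Xi_R=V(B\mathcal A_R-D_R).
$$

Each $V(\lambda^kI-F^{-k})$ is a polynomial, so $\Xi_R$ is analytic in the disc, and it is bounded there.

Since $CVB\mathcal A_{R_*}$ is analytic in the disc, so is $CVD_{R_*}$. This rational function has no poles outside the disc, is bounded at infinity and vanishes at $0$. It is therefore zero, and observability gives $D_{R_*}=0$.

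The pair $(F,B_r)$ is controllable. Indeed, suppose $a^*F=\zeta a^*$ and $a^*B_r=0$. Then

$$
0=a^*D_{R_*}=a^*B_d\,[\tilde M_*,-\tilde N_*\mathcal H](1/\zeta).
$$

Lemma 4(b) gives $a^*B_d=0$, and minimality gives $a=0$.

Split $\mathcal A_R^{-1}-CVB=Z_R^++Z_R^-$ on the annulus into nonnegative and negative powers of $\lambda$. As $R\to R_*$, we have $D_R\to0$. Also $Z_R^-\to0$ uniformly near the unit circle, because it is a Cauchy integral over $|\lambda|=\varrho$ that vanishes for $R_*$. Thus $\|Z_R^+\|_\infty\le c$ near $R_*$. Moreover,

$$
I-Z_R^+\mathcal A_R-C\Xi_R=Z_R^-\mathcal A_R+CVD_R .
$$

The left side is analytic in the disc and the right side is small near the circle. So the left side is small in $H_\infty$.

Put $\chi=\Xi_Rx$, and let $\Theta$ be the block of $Z_R^+$ that acts on $r$. We have shown that for every $\epsilon>0$ there is a closed convex neighborhood of $R_*$ in which all solutions of (4) satisfy

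$$
\begin{gathered}
\chi_{k+1}=F\chi_k+B_rr_k+f_k,\quad\chi_0=0,\qquad x=C\chi+\Theta r+g,\\
\|\Theta\|_\infty\le c,\qquad\|(f,g)\|_k\le c\|d\|+\epsilon\|x\|_k .
\end{gathered} \tag{6}
$$

*Step 2: the controller.* Choose $L_o$ and $K_o$ such that $F-L_oC$ and $F+B_rK_o$ are Schur stable. Let $\theta$ range over the Hilbert space of real square-summable impulse responses from $r$ to $x$, with the Hilbert–Schmidt norm. This space contains $\Theta$, with $\|\Theta\|\le c$. Define

$$
\begin{aligned}
e_k(\theta)&=x_k-(\theta*r)_k-C\chi_k(\theta),\\
\chi_{k+1}(\theta)&=F\chi_k(\theta)+B_rr_k+L_oe_k(\theta),\qquad\chi_0(\theta)=0 .
\end{aligned}
$$

These are affine in $\theta$. Denote their linear parts by $-\Psi_k$ and $-\Phi_k$, respectively. Since $|(\theta*r)_k|\le\|\theta\|\|r\|_k$, both have norm at most $c_1\|r\|_k$ for some $c_1$.

With $\theta^0=0$, $e_k=e_k(\theta^k)$ and $\hat\chi_k=\chi_k(\theta^k)$, use

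$$
r_k=K_o\hat\chi_k,\qquad\theta^{k+1}=\theta^k+\Psi_k^*e_k/P_k,\qquad P_k=1+c_1^2\|r\|_k^2 .
$$

Because $Y(0)=[0,\beta I]$, the equation $Yx=r$ determines the input of period $k$ from the earlier periods.

*Step 3: the bound.* Suppose that $\|d\|\le1$ and $\epsilon\|x\|_k\le1$. By (6) and the stability of the observer,

$$
\|\chi-\chi(\Theta)\|_{k+1}+\|e(\Theta)\|_k\le c.
$$

Since $\Psi_i(\theta^i-\Theta)=e_i(\Theta)-e_i$ and $\|\Psi_i\|^2\le P_i$,

$$
\|\theta^{i+1}-\Theta\|^2\le\|\theta^i-\Theta\|^2+\big(2|e_i(\Theta)|^2-\tfrac12|e_i|^2\big)/P_i .
$$

Summation gives

$$
\|\theta^{k+1}-\Theta\|^2+\sum_{i\le k}|e_i|^2/P_i\le c. \tag{7}
$$

Next,

$$
\hat\chi_{i+1}=(F+B_rK_o)\hat\chi_i+L_oe_i-\Phi_i\Psi_i^*e_i/P_i .
$$

Hence $\|\hat\chi\|_{i+1}+\|r\|_{i+1}\le c\|e\|_i$ and $P_i\le c(1+\|e\|_{i-1}^2)$. It follows that

$$
1+\|e\|_i^2\le(1+\|e\|_{i-1}^2)(1+c|e_i|^2/P_i).
$$

By (7), $\|e\|_k\le c$, and therefore $\|\hat\chi\|_{k+1}+\|r\|_{k+1}\le c$. Consequently

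$$
|\chi_{k+1}|\le|\hat\chi_{k+1}|+\|\Phi_k\|\,\|\theta^{k+1}-\Theta\|+|\chi_{k+1}-\chi_{k+1}(\Theta)|\le c .
$$

Since $F^{-1}$ is Schur stable, solving (6) backwards gives $\|\chi\|_k\le c$, and then $\|x\|_k\le c$.

The input of period $k+1$ is now bounded as well. Lemma 2 gives $\|x\|_{k+1}\le c_2$, with $c_2$ independent of $\epsilon$ and $k$. The input of period $0$ vanishes, so we may also assume $\|x\|_0\le c_2$. Choose $\epsilon=1/c_2$. Induction on $k$ gives $\|x\|\le c_2$. ∎

## 5 A Frequency-Domain Triggering Mechanism

We now make the input sparse by adding a correction to it. The correction must not excite the unstable modes of the current model, and its spectrum must be spread out.

### 5.1 Corrections That Avoid the Unstable Modes

**Lemma 6.** There is $c_0\in(0,1]$ such that every $R\in\mathcal R$ admits a real scalar function $\mu$, analytic in the disc, with

$$
\|\mu\|_\infty\le1,\qquad|\mu(0)|\ge c_0, \tag{8}
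$$

and $\|\mu(e^{-sh})M(s)^{-1}\|\le c$ for $\operatorname{Re}s>0$.

**Proof.** By (2), there is $a>0$ such that $|\det M(s)|\ge1/2$ for $|s|\ge a$. Let $\psi$ be $\det M$ divided by the outer function with boundary modulus $\max(|\det M|,1/2)$. Then $|\psi|\le\min(1,2|\det M|)$. For $|s|>a$, the function $|\psi|$ is uniformly bounded below and has boundary values $1$. The canonical factorization [28] therefore reads

$$
-\log|\psi(s)|=\sum_i\log\left|\frac{s+\bar p_i}{s-p_i}\right|+\int_{[-a,a]}\frac{\operatorname{Re}s}{|s-j\omega|^2}\,d\nu(\omega),
$$

with $|p_i|\le a$ and $\nu\ge0$. Evaluation at $s=2a$ gives $\sum_i\operatorname{Re}p_i+\nu(\mathbb R)\le c$.

Sum this identity over the points $s+2\pi jk/h$, $k\in\mathbb Z$, and put $\lambda=e^{-sh}$. Each logarithmic term becomes the Green function of the disc with pole $e^{-p_ih}$. The kernel in the integral becomes $\frac h2(1-|\lambda|^2)/|e^{-j\omega h}-\lambda|^2$. The sum thus equals $-\log|\mu(\lambda)|$ for a real analytic $\mu$ bounded by $1$, and

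$$
-\log|\mu(0)|=h\sum_i\operatorname{Re}p_i+\tfrac h2\nu(\mathbb R)\le c .
$$

All summands are nonnegative, so $|\mu(e^{-sh})|\le|\psi(s)|\le2|\det M(s)|$. Cramer's rule completes the proof. ∎

**Lemma 7.** Let $\mu$ satisfy (8), and let $T_\mu$ be its $n\times n$ lower triangular Toeplitz matrix. Let $0<\varepsilon<1$ and $\Gamma=(2/c_0)^{1/\varepsilon}$. There are a set $\Pi$ of at most $\varepsilon n$ indices and a lower triangular matrix $Q$ with $\|Q\|\le\Gamma$ such that $T_\mu Qg$ agrees with $g$ outside $\Pi$ for every $g\in\mathbb R^n$.

**Proof.** Let $t_1,\dots,t_n$ be the columns of $T_\mu^{-1}$. Start from $Z_n=I$, and for $l=n,\dots,1$ set

$$
Z_{l-1}=\begin{cases}Z_l-\Gamma^{-2}t_lt_l^T,&t_l^TZ_l^{-1}t_l\le\Gamma^2/2,\\ Z_l+t_lt_l^T,&\text{otherwise.}\end{cases}
$$

Let $\Pi$ be the set of indices where the second case occurs. All $Z_l$ are positive definite. The determinant is multiplied by at least $1/2$ in the first case and at least $\Gamma^2/2$ in the second. Hence

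$$
\Gamma^{2\#\Pi}2^{-n}\le\det Z_0\le\det(I+T_\mu^{-1}T_\mu^{-T})=\frac{\det(I+T_\mu T_\mu^T)}{\mu(0)^{2n}}\le\Big(\frac2{c_0^2}\Big)^n .
$$

This gives $\#\Pi\le\varepsilon n$.

Given $g$, set $z_0=0$ and $z_l=z_{l-1}+x_lt_l$. For $l\notin\Pi$ take $x_l=g_l$. For $l\in\Pi$, let $x_l$ minimize $z_l^TZ_l^{-1}z_l+x_l^2$. Completion of squares and the Sherman–Morrison formula give

$$
z_l^TZ_l^{-1}z_l-z_{l-1}^TZ_{l-1}^{-1}z_{l-1}\le\begin{cases}\Gamma^2g_l^2,&l\notin\Pi,\\0,&l\in\Pi.\end{cases}
$$

Thus $|z_n|\le\Gamma|g|$. The map $g\mapsto x$ is linear and causal, and $z_n=T_\mu^{-1}x$. Define $Qg=z_n$. ∎

### 5.2 The Triggering Rule

Fix a real $\mu=\sum_r\mu_r\lambda^r$ satisfying (8), and fix $0<\varepsilon<1/2$. Index the cells by $l\ge1$, and group them into blocks $I_i=\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$. A sequence $q$ is identified with $\sum_lq_l\lambda^{l-1}$. Norms and inner products of functions on the unit circle use normalized measure.

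Apply Lemma 7 on each block to get $\Pi_i$ and $Q_i$. For $l\in I_i$, let $q^l$ be the column of $Q_i$ with index $l$, extended by zero. It is supported in $I_i\cap[l,\infty)$. On $I_i\setminus\Pi_i$, the sequence $\mu*q^l$ equals the unit pulse at $l$. Let $\sigma^l$ be its part in the later blocks.

Put $f_l(\lambda)=|q^l(\lambda)|^2$ on the circle. From $\|Q_i\|\le\Gamma$ we get

$$
\|f_l\|_{L_1}\le\Gamma^2,\qquad\sum_{l\in I_i}f_l(\lambda)\le\Gamma^22^i. \tag{9}
$$

Define

$$
\nu_k=\sum_{r<2^{k+1}}\frac{r\mu_r^2}{2^k},\qquad A_1=\frac{8\Gamma^2}{\varepsilon^2},\qquad\varpi_i=\prod_{k>i}(1+A_1\nu_k).
$$

Since $\sum_r\mu_r^2\le1$, we have $\sum_k\nu_k\le4$. Thus $1\le\varpi_i\le\varpi_0\le e^{4A_1}$. Also $A_1\sum_{k>i}\varpi_k\nu_k=\varpi_i-1$. Let $\|\cdot\|_\varpi$ be the $\ell_2$ norm in which squared entries in $I_i$ have weight $\varpi_i$.

For $k>i$, a lag $r$ connects $I_i$ to $I_k$ in at most $2^{i+1}r/2^k$ ways, and only if $r<2^{k+1}$. So the corresponding block of convolution by $\mu$ has squared Hilbert–Schmidt norm at most $2^{i+1}\nu_k$. It follows that

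$$
\sum_{l\in I_i}\|\sigma^l\|_\varpi^2\le2^{i+1}\Gamma^2\sum_{k>i}\varpi_k\nu_k\le2^i\varepsilon^2\varpi_i/4. \tag{10}
$$

**Algorithm 1.** A causal correction $q$ for a scalar sequence $a$. Start with $S_0=0$. In cell $l\in I_i$, proceed as follows.

*Step 1:* Compute the pending value $b_l=a_l+\sum_{l'<l}x_{l'}\sigma^{l'}_l$.

*Step 2:* Accept the cell if

$$
\|\sigma^l\|_\varpi^2\le\varepsilon\varpi_i/4\qquad\text{and}\qquad\langle S_{l-1}+b_l^2f_l,\ f_l\rangle\le A_2. \tag{11}
$$

*Step 3:* Choose $\xi_l\in\{-1,\,1/\varepsilon-1\}$. If the cell is accepted, set $x_l=\xi_lb_l$ and $S_l=S_{l-1}+b_l^2f_l$. Otherwise set $x_l=0$ and $S_l=S_{l-1}$.

*Step 4:* Output $q_l=\sum_{l'\le l}x_{l'}q^{l'}_l$.

The threshold $A_2$ and the rule for $\xi_l$ are fixed in the next proof. The second test in (11) refuses to cancel a value when the spectrum of its correction overlaps too much with the spectrum accumulated so far.

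**Lemma 8.** There is $\Lambda$, depending only on $c_0$ and $\varepsilon$, such that Algorithm 1, with a suitable $A_2$ and a deterministic causal choice of the $\xi_l$, has the following properties whenever $\sum_{l\le n}a_l^2\le1$.

(a) At most $8\varepsilon n+\Lambda$ of the first $n$ entries of $a+\mu*q$ are nonzero.

(b) The polynomial $\tilde q=\sum_{l\le n}x_lq^l$, which agrees with $q$ in the first $n$ cells, satisfies $\|\tilde q\|_{L_4}\le\Lambda$.

**Proof.** First draw the $\xi_l$ independently, with probability $\varepsilon$ for the value $1/\varepsilon-1$. Then $\mathbb E\xi_l=0$ and $\mathbb E\xi_l^2\le1/\varepsilon$. Let an adversary choose each $a_l$ knowing $\xi_1,\dots,\xi_{l-1}$, subject to $\sum a_l^2\le1$, and stop at a bounded stopping time $n$. Write $b=(b_1,\dots,b_n)$.

Orthogonality of martingale differences and the first test in (11) give

$$
\mathbb E\|b\|_\varpi^2\le2\varpi_0+2\,\mathbb E\Big\|\sum_{l\le n}x_l\sigma^l\Big\|_\varpi^2\le2\varpi_0+\tfrac12\mathbb E\|b\|_\varpi^2 .
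$$

Hence $\mathbb E\|b\|^2\le4e^{4A_1}$.

By the second test, an accepted cell increases $\|S\|_{L_2}^2$ by at most $2A_2b_l^2$. Apply Lemma 1(d) at each point of the circle and integrate:

$$
\mathbb E\|\tilde q\|_{L_4}^4\le C\varepsilon^{-4}\,\mathbb E\|S_n\|_{L_2}^2\le8C\varepsilon^{-4}e^{4A_1}A_2 .
$$

Let $n_+$ be the number of $l\le n$ with $\xi_l\ne-1$. The process $\exp(n_+-2\varepsilon n)$ is a supermartingale. Therefore the cost

$$
J=\|b\|^2+A_2^{-1}\|\tilde q\|_{L_4}^4+\exp(n_+-2\varepsilon n)
$$

satisfies $\mathbb EJ\le J_0$ against every adversary, where $J_0$ depends only on $c_0$ and $\varepsilon$. In particular $J_0$ does not depend on $A_2$, and we set $A_2=2\Gamma^4J_0/\varepsilon$.

We next remove the randomness. For a finite history of $a$ and $\xi$, let $\mathcal V$ be the supremum of $\mathbb EJ$ over all continuations by the adversary. Stopping is allowed, so $J\le\mathcal V$. Initially $\mathcal V\le J_0$. For every allowed next value $a_l$, the current $\mathcal V$ is at least the weighted average of its two successors, because the adversary may continue separately in the two branches. Choose the $\xi_l$ with the smaller successor. Then $J\le J_0$ at all times, which proves (b).

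For $l\in I_i\setminus\Pi_i$, we have $(a+\mu*q)_l=b_l+x_l$. This vanishes if the cell is accepted and $\xi_l=-1$. It remains to count the other cells $l\le n$.

In block $I_i$, at most $\varepsilon2^i$ cells lie in $\Pi_i$. By (10), at most $\varepsilon2^i$ fail the first test. By (9) and $0\le S_{l-1}\le S_n$,

$$
\sum_{l\in I_i,\ l\le n}\langle S_{l-1}+b_l^2f_l,f_l\rangle\le2\Gamma^42^i\|b\|^2\le\varepsilon2^iA_2 ,
$$

so at most $\varepsilon2^i$ fail the second test. Summing over the blocks with $2^i\le n$ gives at most $6\varepsilon n$ cells. Finally, $n_+\le2\varepsilon n+\log J_0$. This proves (a). ∎

## 6 Robust Event-Triggered Control at Arbitrarily Low Rates

Fix an admissible $h$ and the sets $\mathcal R_i$, controllers $\mathcal K_i$ and constant $\gamma_0$ of Lemma 5. Given a target rate $\rho>0$, take $0<\varepsilon<\min\{1/2,\rho h/(18m)\}$. Let $\Lambda$ be as in Lemma 8, and let $L\ge\Lambda/\varepsilon$ be an integer. We compare models in the Hilbert norm

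$$
\|R\|_\flat=\|R(s)/(s+1)\|_{H_2}.
$$

The controller operates in *runs*. A run starts at a clock instant $\tau$ with $\|v\|_\tau>0$, and uses an index $i$ and a model $\hat R=[\hat M,-\hat N]\in\mathcal R_i$. Take $\mu$ from Lemma 6 for $\hat R$, and put

$$
\alpha=4\kappa\|v\|_\tau,\qquad v^+(t)=\frac{v(\tau+t)}{\alpha},\qquad\hat G(s)=\mu(e^{-sh})\begin{bmatrix}\hat M^{-1}\hat N\\ I\end{bmatrix}.
$$

Then $\|\hat G\|_\infty\le c$ and $\hat R\hat G=0$. During the run, the signals are related by

$$
v^+=v'+\hat G\bar q,\qquad v'=(y',u),\qquad u=\mathcal K_iy'. \tag{12}
$$

The first component of (12) defines $y'$ from the measurement. The second defines the applied input $\hat u$.

The signal $\bar q$ is constant on cells and is produced channel by channel. The values of $u$, multiplied by $\sqrt h/\gamma_0$, are fed to Algorithm 1. Its outputs, multiplied by $\gamma_0/\sqrt h$, are the values of $\bar q$.

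The run stops at the first clock instant $T$ of its own time at which

$$
\|v'\|_T^2+h|u(T)|^2>\gamma_0^2. \tag{13}
$$

Here $u(T)$ is the value proposed for the next cell, which is then not used. So the hypothesis of Lemma 8 holds throughout the run.

**Algorithm 2.** A robust event-triggered controller of rate $\rho$.

*Step 1:* Keep $\hat u=0$ until the first clock instant $t$ with $\|v\|_t>0$.

*Step 2:* Start a *cycle* at the current time $t$. Set $\vartheta=\kappa\|v\|_t$ and $i=1$.

*Step 3:* At the current time $\tau$, form $\mathcal C=\{R\in\mathcal R_i:\|Rv\|_\tau\le\vartheta\}$. If $\mathcal C$ is empty and $i<I$, increase $i$ and repeat this step. If it is empty and $i=I$, go to Step 2.

*Step 4:* Let $\hat R$ be the element of $\mathcal C$ of least norm $\|\cdot\|_\flat$, and perform a run. If the run stops, keep $\hat u=0$ for $L$ cells and return to Step 3.

The set $\mathcal C$ is convex, and it is closed in $\|\cdot\|_\flat$ by dominated convergence. So $\hat R$ is well defined. At the start of a cycle every model passes the test in Step 3, so each cycle contains at least one run.

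**Theorem 1.** Let Assumptions 1 and 2 hold. For every admissible $h$ and every $\rho>0$, the controller of Algorithm 2 is uniformly stabilizing, has rate $\rho$, and has inter-event times of at least $h$. In particular, $\rho_{\rm et}=0$.

**Proof.** *Step 1: the event rate.* Events occur only at clock instants. By Lemma 8(a), $\hat u$ is nonzero in at most $m(8\varepsilon n+\Lambda)$ of the first $n$ cells of a run. Each such cell causes at most two events. Consecutive runs are separated by $L\ge\Lambda/\varepsilon$ idle cells. Hence, for every $y$,

$$
\mathsf N(T)\le18m\varepsilon(T/h+1)+2m\Lambda .
$$

*Step 2: a stopped run eliminates a ball of models.* Suppose a run stops at $T$. We first claim that

$$
\|Rv'\|_T>1\qquad\text{for all }R\in\mathcal R_i. \tag{14}
$$

Otherwise, drive the loop of $R$ and $\mathcal K_i$ by the disturbance $(Rv')1_{[0,T)}$. Its solution reproduces $v'$ on $[0,T)$ and the value $u(T)$ on the next cell. Then (13) contradicts Lemma 5.

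By causality, we may compute $\|(R-\hat R)\hat G\bar q\|_T$ with the polynomials $\tilde q$ of Lemma 8(b) in place of $q$. The Fourier transform of the resulting staircase has squared modulus at most $c|\tilde q(e^{-j\omega h})|^2/(1+\omega^2)$. The Cauchy–Schwarz inequality and (2) then give

$$
\begin{aligned}
\|(R-\hat R)\hat G\bar q\|_T^2
&\le c\left(\int\frac{\|(R-\hat R)(j\omega)\|^4}{1+\omega^2}d\omega\right)^{1/2}\left(\int\frac{|\tilde q(e^{-j\omega h})|^4}{1+\omega^2}d\omega\right)^{1/2}\\
&\le c\Lambda^2\|R-\hat R\|_\flat .
\end{aligned}
$$

Fix $\delta_0>0$ such that the last expression is at most $1/4$ whenever $\|R-\hat R\|_\flat\le\delta_0$. For such $R\in\mathcal R_i$, relations (12), (14) and $\hat R\hat G=0$ give $\|Rv^+\|_T>1/2$. The part of $v$ before $\tau$ contributes at most $\kappa\|v\|_\tau$ to the norm of $Rv$. Therefore

$$
\|Rv\|_{\tau+T}>\alpha/2-\kappa\|v\|_\tau=\kappa\|v\|_\tau\ge\vartheta .
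$$

So every $R\in\mathcal R_i$ within distance $\delta_0$ of $\hat R$ leaves $\mathcal C$.

*Step 3: a cycle has boundedly many runs.* For fixed $i$ within a cycle, the sets $\mathcal C$ decrease. The next model $\hat R'$ thus lies in the convex set on which $\hat R$ has least norm. By Step 2,

$$
\|\hat R'\|_\flat^2\ge\|\hat R\|_\flat^2+\|\hat R'-\hat R\|_\flat^2\ge\|\hat R\|_\flat^2+\delta_0^2 .
$$

Since $\mathcal R$ is bounded in this norm, a cycle contains at most $I(1+c/\delta_0^2)$ runs.

*Step 4: the gain.* Consider a cell used by a run that started at $\tau$. By (12), the stopping rule and Lemma 8(b), both $v$ up to the start of this cell and $\hat u$ up to its end have norm at most $c\|v\|_\tau$. By Lemma 2, $\|v\|_t\le c(\|v\|_\tau+\|d\|_t)$ throughout the run and the following pause. By Step 3, throughout a cycle that starts at $t_0$,

$$
\|v\|_t\le c(\|v\|_{t_0}+\|d\|_t). \tag{15}
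$$

For the first cycle, Lemma 2 gives $\|v\|_{t_0}\le c\|d\|_{t_0}$. For a later cycle, let the preceding one start at $t_{-1}$. That cycle eliminated every model, including the true plant. Hence $\|d\|_{t_0}>\kappa\|v\|_{t_{-1}}$, and (15) for the preceding cycle again gives $\|v\|_{t_0}\le c\|d\|_{t_0}$. Substitution into (15) proves (3). ∎

**Remark 1.** Theorem 1 identifies a fundamental limit and is not a practical design. The controller stores its whole past, and the gain obtained grows extremely fast as $\rho\to0$. The rate is an average from the initial time, so long bursts may follow long quiet periods.

## 7 The Rate of Time-Triggered Control

The controllers in this section may be as nonlinear and adaptive as those of Section 6. Only the update instants are fixed in advance.

**Theorem 2.** Under Assumptions 1 and 2,

$$
\frac{|E|}{2\pi m}\le\rho_{\rm tt}\le\frac{|E|}{2\pi}.
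$$

The upper bound is approached by periodic schedules. In particular, $\rho_{\rm tt}=|E|/2\pi$ for single-input plants.

**Proof.** *Upper bound.* Use Algorithm 2 with $\bar q=0$, and prolong Step 1 and each pause to the next multiple of $H$. All events then lie on the burst schedule of Lemma 4. Steps 2–4 in the proof of Theorem 1 apply unchanged.

*Lower bound.* Suppose a schedule $\mathcal T$ of density less than $|E|/(2\pi m)$ supports a controller with gain $\gamma$. We will construct a perturbation and a disturbance that violate (3).

*Step 1: a dual inequality.* Let $P_{\mathcal T}$ be the orthogonal projection of $\mathcal L_2(\mathbb R)$ onto the functions that vanish for $t<0$ and jump only on $\mathcal T\cup\{0\}$. For real $d\in\mathcal L_2[0,\infty)$, the closed-loop solution satisfies

$$
\|d\|^2=\langle M_\Delta^*d,y\rangle-\langle P_{\mathcal T}N_\Delta^*d,\hat u\rangle.
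$$

By (3), it follows that

$$
\|d\|^2\le\gamma^2\big(\|M_\Delta^*d\|^2+\|P_{\mathcal T}N_\Delta^*d\|^2\big)\qquad(\Delta\in\mathfrak B). \tag{16}
$$

Adding the inequalities for real and imaginary parts extends (16) to complex $d$.

*Step 2: the perturbation.* Since $G$ is rational and strictly proper, $G(j\omega)$ is finite and $\eta\|G(j\omega)\|>1$ at all but finitely many points of $E$. Choose a symmetric finite family of disjoint compact intervals, of total length close to $|E|$, that avoid $0$ and the zeros of $\det M_0(j\omega)$. Take them so short that on each one a constant unit vector $\zeta$ satisfies $\eta|G^*\zeta|>1$. Use conjugate vectors on opposite intervals.

On these intervals, put $\delta(\omega)=-G^*\zeta\zeta^*/|G^*\zeta|^2$, and let $a(\omega)$ be $(\zeta^*W_yM_0^{-1})^*$ normalized to unit length. Then

$$
a(\omega)^*M(j\omega,\delta(\omega))=0. \tag{17}
$$

Extend $\delta$ to a smooth, compactly supported, conjugate-symmetric function with $\sup\|\delta\|<\eta$. Its inverse Fourier transform is integrable. Delay it by $\tau$, discard the part on negative times, and approximate by a rational function. For large $\tau$, this gives $\Delta_\tau\in\mathfrak B$ with

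$$
\sup_\omega\|\Delta_\tau(j\omega)-e^{-j\omega\tau}\delta(\omega)\|\to0\qquad(\tau\to\infty).
$$

*Step 3: signals that the schedule misses.* An interval of length $\ell$ carries the spectrum of a Schwartz function whose translates by multiples of $2\pi/\ell'$ are orthonormal, for any given $\ell'<\ell$. Take one such function for each interval and multiply its spectrum by $a(\omega)$. Together, the translates form an orthonormal family whose density $D$ in time is as close to $|E|/2\pi$ as we wish. Arrange that $D/m$ exceeds the density of $\mathcal T$.

For $f$ in the span of this family, let $g_f$ have spectrum $N(j\omega,\delta(\omega))^*\hat f(\omega)$. Put $\epsilon=1/(2\gamma(\kappa+1))$. For a window length $H$, let $\mathcal W$ be the span of the translates centered in $[H_1,H-H_1]$. By rapid decay, we can fix $H_1$ independently of $H$ such that $g_f$ has norm at most $\epsilon$ outside $[0,H)$ for every unit $f\in\mathcal W$. We have $\dim\mathcal W=DH-O(1)$.

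Fix $H$ large. For a set of $k$ of positive upper density, $\mathcal T$ cuts $[kH,(k+1)H)$ into fewer than $\dim\mathcal W/m$ pieces. For each such $k$, a dimension count gives a unit $f_k\in\mathcal W$ with

$$
P_{\mathcal T}\big[(g_{f_k}1_{[0,H)})(\cdot-kH)\big]=0. \tag{18}
$$

The unit sphere of $\mathcal W$ is compact. So one unit vector $f$ lies within $\epsilon$ of $f_k$ for a set of $k$ of positive upper density. Fix an integer $n$. By Lemma 1(e), the corresponding times $kH$ contain progressions $t_i=t_0+i\tau$, $0\le i\le n$, with arbitrarily large $\tau$.

*Step 4: the contradiction.* Let $d_\tau=\sum_{i=1}^nf(\cdot-t_i)$. As $\tau\to\infty$, we have $\|d_\tau\|^2\to n$, and the part of $d_\tau$ on negative times tends to zero. In the frequency domain,

$$
R_{\Delta_\tau}^*\hat d_\tau=R(j\omega,\delta)^*\hat d_\tau+(W_1\delta W_2)^*(e^{j\omega\tau}-1)\hat d_\tau+o(1).
$$

The sum in the middle term telescopes, so its norm is at most a constant $c$ independent of $n$. By (17), the first term is the transform of $\big(0,-\sum_ig_f(\cdot-t_i)\big)$.

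Split each $g_f(\cdot-t_i)$ into its parts inside and outside its own window. The windows are disjoint, so by (18) the sum of the inner parts has projection of norm at most $\kappa\epsilon\sqrt n$. The outer parts are translates of one function of norm at most $\epsilon$, so their sum has norm at most $\epsilon\sqrt n+o(1)$.

Apply (16) to $d_\tau1_{[0,\infty)}$ and let $\tau\to\infty$:

$$
\sqrt n\le\gamma\big(c+(\kappa+1)\epsilon\sqrt n\big)=\gamma c+\tfrac12\sqrt n .
$$

This fails for large $n$. ∎

**Remark 2.** The lower bound uses only (16). It therefore holds even for a controller that is told $\Delta$ and $d$ in advance, provided the schedule and the gain are common to the ball. The gap between the two theorems comes entirely from the freedom to choose the update instants.

## 8 Examples

### 8.1 Additive and Multiplicative Uncertainties

Let $P_0=M_0^{-1}N_0$ be a left coprime factorization with $M_0(\infty)=I$. The additive family $P_0+\Delta$ of [1] corresponds to $W_1=M_0$, $W_y=0$ and $W_u=I$. It satisfies both assumptions for every $\eta$. The multiplicative family $P_0(I+\Delta)$ corresponds to $W_1=N_0$, $W_y=0$ and $W_u=I$. It satisfies them for $\eta<1$.

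In both cases $\Sigma$ is the finite set of poles of $P_0$ in the closed right half-plane. So $\rho_{\rm et}=\rho_{\rm tt}=0$. All but countably many $h$ are admissible, and the minimum inter-event time can be made as large as desired. A gap between the two infimal rates thus requires an uncertainty that moves the poles.

### 8.2 An Uncertainty That Moves the Poles

Consider $\dot y=-y+\Delta y+\hat u$ with $\eta>1$, that is,

$$
y=\frac1{s+1}(\Delta y+\hat u)+d. \tag{19}
$$

Here $M_\Delta=1-\Delta/(s+1)$ and $N_\Delta=1/(s+1)$, so both assumptions hold. The critical band is $|\omega|\le\sqrt{\eta^2-1}$. Theorems 1 and 2 give

$$
\rho_{\rm et}=0,\qquad\rho_{\rm tt}=\frac{\sqrt{\eta^2-1}}{\pi}.
$$

A small-gain design such as that of [1] also covers nonlinear and time-varying perturbations of the same gain. In this example no such design can approach rate zero.

**Proposition 1.** For $\eta>1$ there is $\rho_0>0$ such that no controller of rate $\rho<\rho_0$ gives (19) a finite $\mathcal L_2$ gain for every causal operator $\Delta$ of gain at most $\eta$.

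**Proof.** Choose $\omega_0>0$ such that $g=|1+j\omega_0|^{-1}>1/\eta$. Drive the loop with $w=\sin\omega_0t$ in place of $\Delta y$, and with $d=0$.

Between events, $y$ is a sinusoid of amplitude $g$ plus a combination of $1$ and $e^{-t}$. On any interval, the projection of the sinusoid onto the span of these two functions has norm bounded independently of the interval. Hence

$$
\|y\|_t^2\ge g^2t/2-c(\mathsf N(t)+1),
$$

with $c$ depending only on $\omega_0$. If $\rho<\rho_0=(g^2-\eta^{-2})/(2c)$, there is $t_0$ such that $\int_{t_0}^tw^2\le\eta^2\|y\|_t^2$ for all $t\ge t_0$.

Let $\Delta$ output $w$ from time $t_0$ until this inequality first fails for its input, and zero at all other times. This operator is causal and has gain at most $\eta$. The same $y\notin\mathcal L_2$ then solves (19) with $d=(s+1)^{-1}(w1_{[0,t_0)})\in\mathcal L_2$. ∎

## 9 Conclusion

For balls of time-invariant coprime-factor perturbations that satisfy Assumptions 1 and 2, and with continuous sensing, uniform finite-gain stabilization is possible at any positive average rate of input updates. Fixed schedules need a rate proportional to the measure of the critical band, and for one input the threshold is exactly its Landau rate.

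Several questions remain open: the exact time-triggered rate for several inputs, the best gain at a given event rate, and whether rate zero persists when the sensor is also restricted to sparse samples or the rate bound is imposed on every time window.
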